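# Faster Algorithms for Minimum Cost Matroid Bases with Prescribed Color Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$ elements of a matroid of rank $n$ have real costs and $d$ colors, and a cheapest base with a prescribed number of elements of each color is sought. Frederickson and Srinivas solve this problem with $d$ uncolored computations and about $(d!)^2$ times the work of a two-color problem on $2n$ elements. We reduce this factor deterministically to $O(d^3\log^2 d)$, under similar assumptions on the cost of matroid operations. With randomization, the two-color problem can be replaced by an uncolored one. For spanning trees we obtain $O(m+dn+d^{O(1)})$ expected time, which is linear for every fixed $d$. For an arbitrary matroid and feasible counts, $O(m+d^{O(1)})$ expected rank queries find an optimal base with high probability. None of the bounds depends on the magnitude of the costs.

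**Keywords.** degree-constrained spanning tree, matroid intersection, minimum spanning tree, partition matroid, prune and search, random sampling.

## 1. Introduction

The greedy algorithm finds a cheapest base of a matroid, but it cannot respect side constraints. We study one of the simplest such constraints. Every element has one of $d$ colors, and the base must contain exactly $q_j$ elements of color $j$. This *$d$-color problem* is a weighted matroid intersection problem in which one matroid is a partition matroid with $d$ classes. It includes spanning trees with quotas on edge types, and spanning trees with prescribed degrees at nonadjacent vertices.

Efficient algorithms for two colors are due to Gabow and Tarjan [GT] and Gusfield [G]. For general $d$, Frederickson and Srinivas [FS] obtained time
$$O\big(d\,T_0(m,n)+(d-1)!\,d!\,T(n)\big).$$
Here $m$ is the number of elements, $n$ is the rank, $T_0(m,n)$ is the time for the uncolored problem, and $T(n)$ is the time for a two-color problem on $2n$ elements. For graphs $T(n)=O(n\log n)$.

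Other methods avoid the factorials at a cost in $n$ or in the size of the numbers.

- Brezovec, Cornuéjols and Glover [BCG] treat partition constraints by successive augmentations, with a bound of order at least $mn$.
- Multidimensional search solves the Lagrangian dual for fixed $d$, with a polylogarithmic overhead whose exponent grows with $d$ [AF].
- For integer costs bounded by $W$, weighted matroid intersection takes $\tilde O(m\sqrt n\log W)$ time on graphic matroids [GX]. In general it takes $\tilde O(mn^{3/4}\log W)$ rank queries [T] or $\tilde O(mn\log W)$ independence queries [EN].
- For bounded integer costs one can also search for the $d$ Lagrange multipliers by cutting planes, as Paes Leme and Wong [PW] do for market prices. This uses $\tilde O(d)$ greedy computations on up to $dn$ elements each, with a factor $\log W$.

We prove the following for arbitrary real costs. Let $U(n)$ be the time for an uncolored problem on $2n$ elements. The assumptions on $T$ and $U$ are stated in Section 2: both also cover contraction, and both grow at least linearly.

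1. Any $d$-color problem can be solved deterministically in $O(d\,T_0(m,n)+d^3\log^2 d\cdot T(n))$ time (Theorem 3). It can be solved in $O(d\,T_0(m,n)+d^3\log^2 d\cdot U(n))$ expected time (Corollary 1).
2. A $d$-color minimum spanning tree can be found in $O(m+dn+d^{O(1)})$ expected time (Theorem 4).
3. For any matroid and feasible counts, $O(m+d^{O(1)})$ expected rank queries suffice, with error probability at most $1/n$ (Theorem 5).

The convention in [FS] is that each color contains a base, so that $m\ge dn$. The second bound is then $O(m)$, and hence optimal, for all $d$ up to a fixed power of $n$. We know of no earlier linear bound even for $d=2$.

The exponents in the additive terms are large, and we have not tried to optimize them. For general matroids with small integer costs, cutting planes depend better on $d$ than the first bound does. We do not treat the on-line updating problem that [FS] also considers.

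The algorithm of [FS] discards elements by means of a dominance relation between color vectors. Using that relation requires exact solutions of subproblems with fewer colors, and this recursion produces the factorials. We prove a dominance relation between *price* vectors instead. The prices it needs can be reached from a rough solution in $O(d^2)$ two-color steps. These steps tolerate error, so they can also be carried out on a random sample.

Several ingredients are borrowed. To reach the rough solution, we raise the prices of the colors above a gap in surplus. This rule and its analysis come from the market algorithms of Duan and Mehlhorn [DM] and Bei, Garg and Hoefer [BGH]. Our last few augmentations work on the set of colors, as in [BCG]. For graphs we use local exploration in the manner of Chazelle, Rubinfeld and Trevisan [CRT], together with Megiddo's parametric search [Me]. Tokuyama and Nakano [TN] earlier combined prices with sampling for transportation problems with few sinks.

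Section 2 fixes terminology, and Section 3 proves the dominance and reduction theorems. Section 4 gives the algorithm for general matroids. Section 5 gives the sampling algorithms, and Section 6 applies the results to degree constraints.

## 2. Definitions

Let $M$ be a matroid on $E$ with cost function $c$. Let $E_j$ be the set of elements of color $j$, and let $E_S=\bigcup_{j\in S}E_j$. For a vector $v$ indexed by colors, write $v_S=\sum_{j\in S}v_j$.

For $B\subseteq E$ let $x_j(B)=|B\cap E_j|$. For a base $B$ let $z(B)=x(B)-q$. The *excess* of $B$ is the sum of the positive entries of $z(B)$. It bounds $|z_S(B)|$ for every $S$.

A base is *optimal* if it is cheapest subject to $x(B)=q$. Unless stated otherwise we assume that $q$ is *feasible*, meaning that such a base exists. Colors with $q_j=0$ can be deleted from the input, so we take $2\le d\le n$.

Given a total order, the *greedy base* of $F\subseteq E$ consists of the elements not spanned by their predecessors in $F$. A *swap* of a base $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $B-e+f$ is a base. Its cost is the cost of $f$ minus the cost of $e$. We use four standard facts.

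- **(F1)** A base has minimum cost if and only if it has no swap of negative cost. This holds if and only if it is greedy for some order consistent with the costs.
- **(F2)** If $F'\subseteq F$, every element of $F'$ in the greedy base of $F$ is in the greedy base of $F'$.
- **(F3)** Let $X\subseteq B$ and $Y\subseteq E\setminus B$. If the swaps of $B$ contain exactly one perfect matching between $X$ and $Y$, then $(B\setminus X)\cup Y$ is a base [S, Theorem 39.13].
- **(F4)** With colors red and green, the feasible numbers $s$ of green elements form an interval. On it, the least cost of a base with $s$ green elements is convex in $s$ [GT, Corollary 3.3].

A *price vector* $\lambda$ gives each $e\in E_j$ the cost $c_\lambda(e)=c(e)+\lambda_j$. We call $(B,\lambda)$ a *priced base* if $B$ is a minimum base under $c_\lambda$. A swap is *tight* if its cost under $c_\lambda$ is zero. A *solution* is a priced base $(B^*,\lambda^*)$ with $x(B^*)=q$, and its base is then optimal. A solution always exists; this follows, for instance, from Lemma 4 below.

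To limit ties, we replace the cost of the $i$-th element by the triple $(c,i,i^2)$. Triples are added componentwise and compared lexicographically, and prices are triples too. The facts above remain valid, and a base optimal for the new costs is optimal for the old.

The differences $c(e)-c(f)$ with $e\ne f$ are now nonzero and distinct. Under any prices, therefore, there is no tie within a color, and at most one tie between any two colors. An element that takes part in no tie belongs to all minimum bases or to none. Hence:

- **(F5)** Two minimum bases for the same prices differ in fewer than $d^2$ elements.

Let $S$ be a nonempty proper set of colors. A *move out of $S$* takes a priced base $(B,\lambda)$ to a priced base $(B',\lambda+\theta\mathbf 1_S)$, where $\theta\ge0$, such that only elements of $E_S$ leave the base and only other elements enter. Its *size* is $|B\setminus B'|$.

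The move is *total* if afterwards every element of $E_S$ costs more than every other element. In that case $B'$ minimizes $x_S$ over all bases, so a total move has size at least $z_S(B)$.

Moves exist for every $\theta>0$. Take an order for which $B$ is greedy, and sort again by the new costs, preserving the order within $E_S$ and within its complement. Elements of $E_S$ only gain predecessors, and the others only lose them. Thus:

- **(F6)** Passing to the new greedy base is a move out of $S$.

Arithmetic and comparisons on costs take unit time. Consider any minor of $M$ of rank at most $n$, and any set of at most $2n$ of its elements. We let $U(n)\ge n$ bound the time to find a greedy base of this set, and the time to restrict to the set and contract part of it. We let $T(n)\ge U(n)$ also bound the time to solve a two-color problem on it. We assume that $U(n)/n$ and $T(n)/n$ are nondecreasing.

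For graphs, $T(n)=O(n\log n)$ [GT], and $U(n)=O(n)$ in expectation [KKT].

## 3. Characterization results

We first compare two priced bases. We then show how to obtain a base of small excess, and how to use that base to remove most of the matroid. Throughout this section $n$ need only be an upper bound on the rank.

The first lemma is a form of the gross substitutes property (see [Mu]).

**Lemma 1.** Let $(B,\lambda)$ and $(B',\lambda')$ be priced bases. Suppose that $\lambda'_a-\lambda_a>\lambda'_b-\lambda_b$ for all $a\in A$ and $b\notin A$. Then $x_A(B')\le x_A(B)$.

*Proof.* Choose orders $\prec$ and $\prec'$, consistent with the respective costs, for which $B$ and $B'$ are greedy. Transform $\prec$ into $\prec'$ by adjacent transpositions, each reversing a pair on which the two orders disagree.

When $e$ overtakes $f$, the greedy base either stays the same or has $f$ replaced by $e$. So $x_A$ can increase only if $e\in E_A$, $f\notin E_A$, $f\prec e$ and $e\prec' f$. But then $c_\lambda(f)\le c_\lambda(e)$, which gives $c_{\lambda'}(f)<c_{\lambda'}(e)$. This contradicts $e\prec' f$. □

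Let $\Delta\le n$ be a power of two. *Balancing to scale $\Delta$* starts from any priced base and proceeds in phases. The scale $\delta$ of the first phase is the least power of two that is at least $n$. Each later phase halves the scale, and the last phase has scale $\Delta$.

During a phase, each color has a label $h_j$ with $|h_j-z_j|\le\delta$. As long as two labels adjacent in sorted order differ by at least $4\delta$, we let $S$ be the set of colors above this gap. We then make a move out of $S$ of size between $\delta/2$ and $\delta$.

**Lemma 2.** Every set $S$ chosen in a phase of scale $\delta$ has $z_S\ge\delta$. Each phase makes at most $64d^3$ moves, and the final base has excess at most $2d^2\Delta$.

*Proof.* We have $z_a-z_b\ge2\delta$ for $a\in S$ and $b\notin S$. The entries of $z$ sum to zero, so
$$z_S=\frac1d\sum_{a\in S,\ b\notin S}(z_a-z_b)\ge\frac{d-1}{d}\,2\delta\ge\delta .$$

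A move of size $t$ replaces $z$ by $z-u+v$. The vectors $u$ and $v$ are nonnegative, each sums to $t$, and they are supported on $S$ and its complement respectively. The change in $\|z\|_2^2$ is
$$-2(z\cdot u-z\cdot v)+\|u\|_2^2+\|v\|_2^2\le-4t\delta+2t^2\le-\delta^2 .$$

When the phase ends, the entries of $z$ lie in an interval of length at most $4\delta(d-1)+2\delta$. Hence $\|z\|_\infty\le4d\delta$. It follows that each phase of scale $\delta$, including the first, starts with $\|z\|_\infty\le 8d\delta$, and so with $\|z\|_2^2\le64d^3\delta^2$. This bounds the number of moves. The final excess is $\|z\|_1/2\le2d^2\Delta$. □

Now let $(B,\lambda)$ be a priced base of excess at most $k$, and fix a color $j$.

An *inward sweep for $j$* starts at $(B,\lambda)$ with $S=\{j\}$. Each step makes a move out of the complement of $S$. One of two things must happen. Either the move is total, and the sweep ends, or we add to $S$ a color that lost more than $k$ elements in this move. The sweep also ends when $S$ contains every color.

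An *outward sweep for $j$* is defined in the same way, except that its moves are out of $S$, and the added color must have gained more than $k$ elements. A sweep of either kind has at most $d-1$ moves.

**Theorem 1. (Price Dominance)** Let $(B^*,\lambda^*)$ be a solution. Let $\mu$ and $\nu$ be the final prices of an inward and an outward sweep for $j$. For all $e\in E_j$ and $f\in E$:

(a) if $c_\mu(f)<c_\mu(e)$, then $c_{\lambda^*}(f)<c_{\lambda^*}(e)$;

(b) if $c_\nu(f)>c_\nu(e)$, then $c_{\lambda^*}(f)>c_{\lambda^*}(e)$.

*Proof.* Adding a constant to all prices changes nothing, so assume $\lambda^*_j=\lambda_j$.

(a) The price of a color does not change after it joins $S$. We claim that $\lambda^*_i\le\mu_i$ for every color $i$ that joins $S$. Equality holds for $j$.

Suppose that $i$ is the first color to violate the claim, and let $(B',\lambda')$ be the priced base at the moment it joins. Put $A=\{a:\lambda^*_a>\lambda'_a\}$. This set contains $i$ and none of the colors that joined earlier. By Lemma 1,
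$$q_A=x_A(B^*)\le x_A(B').$$
The colors of $A$ were outside $S$ during all moves so far. So none of them has gained an element, and $i$ has lost more than $k$. Thus $x_A(B')<x_A(B)-k$, and $z_A(B)>k$. This contradicts the bound on the excess and proves the claim.

Now let $c_\mu(f)<c_\mu(e)$. The color of $f$ is in the final set $S$, because either $S$ contains every color or the last move was total. Therefore
$$c_{\lambda^*}(f)\le c_\mu(f)<c_\mu(e)=c_{\lambda^*}(e).$$

(b) Regard a move out of $S$ as lowering the prices outside $S$, so that prices in $S$ again stay fixed. We claim that $\lambda^*_i\ge\nu_i$ for every $i$ that joins $S$.

At the first violation, put $A=\{a:\lambda^*_a<\lambda'_a\}$. As before, $A$ contains the violating color and no earlier one. Lemma 1, applied to the complement of $A$, gives $q_A\ge x_A(B')>x_A(B)+k$. This is again a contradiction.

If $c_\nu(f)>c_\nu(e)$, then the color of $f$ is in the final $S$. Hence $c_{\lambda^*}(f)\ge c_\nu(f)>c_\nu(e)=c_{\lambda^*}(e)$. □

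Perform both sweeps for every color, always starting from $(B,\lambda)$. Let $\prec_j^+$ order $E$ by the final costs of the inward sweep for $j$, with color $j$ first in any tie. Let $\prec_j^-$ order $E$ by the final costs of the outward sweep, with color $j$ last in any tie. Define two sets.

- $H$ consists of $B$ and, for each $j$, the elements of $E_j$ in the $\prec_j^+$-greedy base of $B\cup E_j$.
- $C$ consists, for each $j$, of the elements of $B\cap E_j$ in the $\prec_j^-$-greedy base of $H$.

**Theorem 2. (Reduction)** Every solution $(B^*,\lambda^*)$ satisfies $C\subseteq B^*\subseteq H$. If all moves in the sweeps have size at most $t$, where $t\ge d^2$, then $|H\setminus B|\le d^2t$ and $|B\setminus C|\le d^2t$.

*Proof.* Let $\mu$ and $\nu$ be the final prices of the sweeps for $j$.

An element $e\in E_j\setminus H$ is spanned by its $\prec_j^+$-predecessors. These are strictly cheaper than $e$ under $c_\mu$, and so under $c_{\lambda^*}$ by Theorem 1(a). Hence $e\notin B^*$. This shows $B^*\subseteq H$.

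Suppose that $e\in C\cap E_j$ is not in $B^*$. Then $e$ is spanned by elements $f\in B^*\subseteq H$ with $c_{\lambda^*}(f)\le c_{\lambda^*}(e)$. By Theorem 1(b), these satisfy $c_\nu(f)\le c_\nu(e)$, so they precede $e$ in $\prec_j^-$. This contradicts the membership of $e$ in the greedy base of $H$.

For the size bounds, let $D$ be the greedy base of $E$ for one of the $2d$ orders. The last base of the corresponding sweep omits at most $(d-1)t$ elements of $B$. By (F5), $|B\setminus D|\le(d-1)t+d^2\le dt$.

By (F2), the greedy base of any set containing $B$ contains $B\cap D$. It therefore omits at most $dt$ elements of $B$, and has at most $dt$ elements outside $B$. Summing over the colors gives both bounds. □

It is thus enough to solve the problem in $(M|H)/C$ with target $q-x(C)$, and to add $C$ to the answer. This *reduced problem* has rank at most $d^2t$ and at most $2d^2t$ elements.

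## 4. Efficient solution for general matroids

We show how to compute a move, and how to remove a small excess. We then assemble the algorithm.

**Lemma 3.** Suppose we are given a priced base $(B,\lambda)$, a nonempty proper set $S$ of colors, an integer $t\ge1$, and a $c_\lambda$-minimum base $G$ of $E\setminus E_S$. Suppose also that the extreme costs in each color are known. In $O(T(n)+d)$ time we can find a move out of $S$ that either has size exactly $t$, or is total and has size less than $t$. If $t=1$ and the first case occurs, then $B$ is still a minimum base at the new prices.

*Proof.* Let $N$ be obtained by restricting $M$ to $B\cup G$ and contracting $B\setminus E_S$. Color the elements of $B\cap E_S$ red and those of $G\setminus B$ green.

We claim that, for each $\theta\ge0$, some minimum base of $M$ at prices $\lambda+\theta\mathbf 1_S$ consists of $B\setminus E_S$ and a base of $N$. By (F6), some minimum base $B'$ contains $B\setminus E_S$ and has $B'\cap E_S\subseteq B$. Any $g\in B'\setminus(B\cup G)$ is spanned by elements of $G$ that cost no more than $g$. One of these is not spanned by $B'-g$, and it can replace $g$. Repeating this exchange proves the claim.

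Let $r$ be the rank of the green elements in $N$. For $0\le s\le r$, let $\phi(s)$ be the least $c_\lambda$-cost of a base of $N$ with $s$ green elements. The function $\phi$ is convex by (F4), and it is minimized at $0$.

If $t\le r$, take $\theta=\phi(t)-\phi(t-1)\ge0$. Then $\phi(s)-\theta s$ is minimized at both $t-1$ and $t$. We use the best base with $t$ green elements. For $t=1$, the base $B$ is also a minimum base at the new prices.

If $t>r$, use the best base with $r$ green elements, and take $\theta$ large enough to make the move total.

In either case we need one contraction, one greedy base and at most two two-color problems, all on at most $2n$ elements. □

**Lemma 4.** Given a priced base of positive excess, we can find one whose excess is smaller by one. This takes at most $d-1$ applications of Lemma 3 and $d-1$ further greedy computations on at most $n+1$ elements.

*Proof.* Start with $S=\{j_0\}$, where $z_{j_0}>0$. As long as no color of $S$ has negative $z$, we have $z_S>0$. Lemma 3 with $t=1$ then gives a move of size one, which brings in some element $f$. Adopt the new prices but keep $B$, and add the color of $f$ to $S$.

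At the new prices, $f$ is in a tight swap with an element of a color that was already in $S$. Among such tight swaps $(e,f)$, record the one for which the color of $e$ joined $S$ earliest. The candidates for $e$ are among the most expensive elements of the circuit in $B+f$. So one greedy computation on $B+f$, with ties broken suitably, identifies $e$. Price differences within $S$ never change, and hence recorded swaps remain tight.

When a color with negative $z$ joins, trace the recorded swaps back to $j_0$. This gives colors $j_0,\dots,j_p$, in order of joining, and tight swaps $(e_a,f_a)$ with $e_a\in E_{j_{a-1}}$ and $f_a\in E_{j_a}$. For $a<b$, the pair $(e_a,f_b)$ is not a tight swap. Otherwise it would have been tight when $f_b$ was found, contrary to the choice of $e_b$.

Any perfect matching of swaps between the $e_a$ and the $f_b$ has total cost zero. Since no swap has negative cost, the matching uses only tight swaps. It therefore pairs each $e_a$ with an $f_b$ having $b\le a$, and must be the identity matching.

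By (F3), performing all $p$ swaps gives a base, and this base has the same priced cost as $B$. The only counts that change are those of $j_0$, which falls by one, and $j_p$, which rises by one. □

The algorithm is recursive, with $n$ an upper bound on the current rank.

1. Replace each $E_j$ by its minimum base. An element removed here is spanned by cheaper elements of its own color, so no optimal base contains it. Find a priced base with $\lambda=0$.
2. If $n<4d^5$, balance to scale $1$, apply Lemma 4 until the excess is zero, and stop.
3. Otherwise let $\Delta$ be the largest power of two not exceeding $n/(4d^5)$. Balance to scale $\Delta$, and put $k=2d^2\Delta$.
4. Perform the $2d$ sweeps, applying Lemma 3 with $t=dk$. Form $H$ and $C$, and solve the reduced problem recursively with bound $\lfloor n/2\rfloor$.

In a balancing phase of scale $\delta$ we apply Lemma 3 with $t=\delta$.

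**Theorem 3.** A $d$-color problem with real costs, in a matroid of rank $n$ with $m$ elements, can be solved deterministically in time
$$O\big(d\,T_0(m,n)+d^3\log d\cdot T(n)+d^3\log^2 d\cdot U(n)\big).$$

*Proof.* In balancing, $z_S\ge\delta$ by Lemma 2. A total move would have size at least $z_S$, so Lemma 3 returns a move of size exactly $\delta$.

In a sweep, each move is total or has size $dk>(d-1)k$. In the latter case some color outside $S$ changes by more than $k$, as required. By Theorem 2, the reduced problem has rank at most $d^3k\le\lfloor n/2\rfloor$ and at most $2\lfloor n/2\rfloor$ elements. This proves correctness.

Each level of the recursion has $O(\log d)$ phases, and hence $O(d^3\log d)$ balancing moves. The sweeps add $O(d^2)$ moves. At the last level the excess after balancing is at most $2d^2$, so Lemma 4 adds $O(d^3)$ applications of Lemma 3.

It remains to supply the base $G$ for each application. Keep the colors in a list, stored at the leaves of a 2–3 tree. At each node store a minimum base, under the current prices, of the union of the colors below it. A node can be recomputed from its children in $O(U(n))$ time, so the tree can be built in $O(dU(n))$ time. Each of the following operations takes $O(U(n)\log d)$ time:

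- finding a minimum base of a prefix or suffix of the list;
- raising the prices of a prefix or suffix by a common amount;
- moving one color to a new position.

For the second operation, only the nodes with leaves on both sides of the boundary need to be recomputed.

In the sweeps and in Lemma 4 we keep $S$ as a prefix, which requires one repositioning per step. In balancing we keep the list sorted by label. At the start of a phase we set $h=z$ and rebuild the tree. After that, we reset $h_j$ to $z_j$, and reposition color $j$, only when $|h_j-z_j|>\delta$. A move changes $z$ by $2\delta$ in the $\ell_1$ norm, so there are at most two resets per move on average.

Each move thus costs $O(T(n)+U(n)\log d+d)$ amortized time. Rebuilding the tree for each phase and each sweep, and forming the reduced problem, cost $O(d^2U(n))$ per level.

Step 1 costs $O(d\,T_0(m,n))$ at the first level and $O(dU(n))$ at later ones. The term $d$ in the cost of a move is at most $U(n)$ at every level except possibly the last, where it is at most the original $n$. The rank bound halves at each level, so the remaining costs sum geometrically. □

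If $q$ is infeasible, the algorithm detects this within the same time. Either a required move falls short, or a target in a reduced problem becomes negative.

Randomization removes the need for a separate two-color algorithm.

**Lemma 5.** A two-color problem on at most $2n$ elements, in a minor of rank at most $n$, can be solved in $O(U(n))$ expected time.

*Proof.* Perturb the costs of this problem as in Section 2. Add $\theta$ to all red costs, and let $\theta$ increase from $-\infty$ to $\infty$. The minimum base changes by one swap at a time, at distinct thresholds. By (F6), a red element that leaves never returns, and a green element that enters never leaves. The desired base occurs in this sequence.

Contract the elements common to the first and last bases, and delete those in neither. The remaining elements are paired by the swaps, and we must make a prescribed number of the earliest swaps.

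Choose a red element $e$ uniformly at random, and let $P$ be the set of cheaper red elements. The partner $g$ of $e$ is the first green element, in cost order, such that $P$ and the green elements up to $g$ span $e$. We find it by comparing the greedy bases for the orders "$P$, $e$, greens" and "$P$, greens, $e$". These differ exactly in $e$ and $g$.

A greedy computation at $\theta=c(g)-c(e)$ now identifies the elements of the earlier swaps. Their number tells us whether $(e,g)$ is to be made. If it is, then so are all earlier swaps. If it is not, then no later swap is made. Contract and delete the elements of the decided swaps accordingly. The resulting minor has exactly the undecided swaps, and we repeat.

This is randomized selection with a uniform pivot, so the numbers of undecided swaps in the successive rounds have expected sum $O(n)$. A round with $s$ swaps costs $O(U(s))=O(sU(n)/n)$. □

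**Corollary 1.** A $d$-color problem can be solved in $O(d\,T_0(m,n)+d^3\log^2d\cdot U(n))$ expected time.

For graphs, the first execution of Step 1 takes $O(m+dn\log n)$ time deterministically [FT], or $O(m+dn)$ expected time [KKT]. A $d$-color minimum spanning tree can therefore be found in $O(m+d^3\log^2d\cdot n\log n)$ time deterministically, or in $O(m+d^3\log^2d\cdot n)$ expected time.

## 5. Faster solution by sampling

Balancing and sweeping need only prices and approximate color counts. We now perform them without computing any intermediate base. We treat two settings together: graphs, where we measure time, and arbitrary matroids, where we count rank queries.

Assume that Step 1 has been done, so that the number $m$ of remaining elements is at most $dn$. Let $B(\lambda)$ be the greedy base under $c_\lambda$, with ties broken by index. Fix an integer $\eta\ge d^2$, and put $K=\lceil4m/\eta\rceil$. An *estimate* for $\lambda$ is a vector $y$ such that $|y_A-x_A(B(\lambda))|\le\eta$ for every set $A$ of colors.

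**Lemma 6.** There is a test of an element $e$, depending only on the order defined by $\lambda$, that accepts only elements of $B(\lambda)$ and accepts all but at most $\eta/2$ of them. It uses two rank queries. For graphs it uses instead $O(K)$ time and at most $2K$ comparisons.

*Proof.* Two rank queries decide exactly whether the predecessors of $e$ span it.

In a graph, let the *volume* of a vertex set be the sum of its degrees. Search from each endpoint of $e$ along edges that precede $e$. Abandon a search when the volume it has reached exceeds $K$. Accept if either search finishes without reaching the other endpoint. An accepted edge belongs to $B(\lambda)$.

Call a component *heavy* if its volume exceeds $K$. A rejected edge of $B(\lambda)$ joins two heavy components in Kruskal's algorithm, and so reduces the number of heavy components by one. That number is increased only by heavy single vertices and by heavy unions of two components that are not heavy. These sets are pairwise disjoint, so there are at most $2m/K\le\eta/2$ of them. □

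**Lemma 7.** Given $\lambda$, a nonempty proper set $S$ of colors and $t\ge1$, we can find $\theta\ge0$ and two vectors such that the following hold with probability at least $1-n^{-3}$.

(a) The vectors are estimates for $\lambda$ and $\lambda+\theta\mathbf 1_S$.

(b) The move from $B(\lambda)$ to $B(\lambda+\theta\mathbf 1_S)$ has size at most $t+6\eta$.

(c) The move is total or has size at least $t-2\eta$.

This takes $O(K^2(d+\log n)\log n)$ rank queries, or $O(K^4(d+\log n)\log n)$ time for graphs.

*Proof.* Sample $L$ elements independently and uniformly. Let $y_j(\theta)$ be $m/L$ times the number of sampled elements of color $j$ that are accepted at prices $\lambda+\theta\mathbf 1_S$.

Call $\theta$ *critical* if an element of $E_S$ ties with an element outside $E_S$ at these prices. As $\theta$ varies, at most $m^2+1$ orders occur. For one order and one set $A$, Hoeffding's inequality bounds the probability that $y_A$ deviates from its mean by more than $\eta/2$ by $2\exp(-8L/K^2)$. So for a suitable $L=O(K^2(d+\log n))$, Lemma 6 and a union bound show that all vectors $y(\theta)$ are estimates with probability at least $1-n^{-3}$. Assume that they are.

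Let $\sigma(\theta)$ be the size of the move, which is indeed a move by (F6). Put $Y(\theta)=y_S(0)-y_S(\theta)$. Then $|Y(\theta)-\sigma(\theta)|\le2\eta$.

Choose $\theta_\infty$ large enough to make the move total. If $Y(\theta_\infty)<t$, return $\theta_\infty$. Otherwise, starting from $[0,\theta_\infty]$, we find an interval $[\alpha,\beta]$ such that
$$Y(\alpha)<t\le Y(\beta)\quad\text{and}\quad Y\text{ is constant on }(\alpha,\beta).$$
Given a sorted list of values in the current interval, bisection shrinks the interval until none of them lies in its interior. It preserves the two inequalities even though $Y$ need not be monotone.

With a rank oracle, we bisect on the list of all critical values. This takes $O(\log n)$ evaluations of $Y$, each using $2L$ queries.

For graphs we use parametric search. Suppose that the first $r$ comparisons of each of the $L$ tests have fixed outcomes throughout $(\alpha,\beta)$. The next comparison of each test is then determined, and it has at most one critical value. Bisecting on these values fixes the outcomes of the first $r+1$ comparisons. After $2K$ rounds, every test has a fixed result on the open interval. Each round uses $O(\log L)$ evaluations, each taking $O(LK)$ time, and $\log L=O(\log n)$. This gives the stated time.

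Return $\beta$. We have $\sigma(\beta)\ge t-2\eta$. On $(\alpha,\beta)$ the value $y_S$ is constant, so $\sigma$ varies there by at most $2\eta$. The base for $\theta$ just above $\alpha$ is also a minimum base at $\alpha$, and likewise for $\theta$ just below $\beta$. By (F5),
$$\sigma(\beta)\le\sigma(\alpha)+2\eta+2d^2\le t+6\eta. \qquad\square$$

We now describe the sampling algorithm. If $n<192d^{11}$, use Corollary 1, at a cost of $d^{O(1)}$ beyond Step 1. Otherwise let $\Delta$ be the largest power of two not exceeding $n/(6d^9)$. Put
$$\eta=\Delta/16,\qquad k=2d^2\Delta .$$
Then $\eta\ge d^2$ and $K=O(d^{10})$.

1. Starting from $B(0)$, balance to scale $\Delta$. Use the labels $y-q$, where $y$ is the current estimate. In a phase of scale $\delta$, apply Lemma 7 with $t=\delta-6\eta$. Compute $B=B(\lambda)$ for the final prices.
2. Perform the $2d$ sweeps, applying Lemma 7 with $t=2dk$. After a move that is not total, add to $S$ the outside color with the largest estimated loss (inward) or gain (outward).
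3. Form $H$ and $C$, and solve the reduced problem by Corollary 1.

The algorithm reports failure if a phase exceeds $64d^3$ moves, if $|H\setminus B|$ or $|B\setminus C|$ exceeds $n/d^4$, or if the reduced problem is infeasible.

**Lemma 8.** With probability at least $1-1/n$, the sampling algorithm returns an optimal base.

*Proof.* There are fewer than $n^2$ applications of Lemma 7, each with a fresh sample. With the stated probability all of them succeed.

In balancing, the labels are then within $\eta\le\delta$ of $z$. Each move has size at most $\delta$. Its size is at least $\delta-8\eta\ge\delta/2$ if it is not total, and at least $z_S\ge\delta$ if it is. So Lemma 2 applies, and $B$ has excess at most $k$.

In a sweep, a move that is not total has size at least $2dk-2\eta\ge d(k+4\eta)$. Some color outside $S$ therefore changes by more than $k+4\eta$. Estimated changes are accurate to within $2\eta$, so the chosen color changes by more than $k$. The sweeps are thus valid.

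Every move in a sweep has size at most $2dk+6\eta\le3dk$. By Theorem 2, the reduction preserves an optimal base, and both $|H\setminus B|$ and $|B\setminus C|$ are at most $3d^3k=6d^5\Delta\le n/d^4$. □

**Theorem 4.** In a connected graph with $n+1$ vertices and $m$ edges of $d$ colors with real costs, a minimum spanning tree with prescribed color counts can be found in $O(m+dn+d^{O(1)})$ expected time. The output is always correct, and infeasible counts are detected.

*Proof.* Add, in each color, a copy of a spanning tree whose edges have prohibitive cost. All counts become feasible, and the original counts are feasible exactly when the answer avoids the new edges. This padding and Step 1 take $O(m+dn)$ expected time.

There are $O(d^3\log d)$ applications of Lemma 7. Together they take $d^{44}\log^{O(1)}n$ time. This is $O(n+d^{45})$, as one sees by distinguishing whether the logarithmic factor exceeds $d$.

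Computing $B$ takes $O(dn)$ expected time. Forming $H$ and $C$ requires $2d$ minimum spanning trees on at most $2n$ edges each, and so takes $O(dn)$ expected time. The reduced problem has rank at most $n/d^4$ and at most $2n/d^4$ edges. Corollary 1 solves it in $O(n)$ expected time.

Finally we verify the resulting tree $B'$, which has the required counts. For colors $i$ and $j$, possibly equal, let $w_{ij}$ be the least value of $c(f)-c(e)$ over swaps of $B'$ with $e\in E_i$ and $f\in E_j$. Put $w_{ij}=\infty$ if there is no such swap.

Since a solution exists, $B'$ is optimal exactly when some prices make it a minimum base. By (F1), this means $\lambda_i-\lambda_j\le w_{ij}$ for all $i$ and $j$. The Bellman–Ford algorithm decides in $O(d^3)$ time whether such prices exist.

To compute the $w_{ij}$, we use the sensitivity analysis of Dixon, Rauch and Tarjan [DRT]. In linear expected time it finds the cheapest replacement for every edge of a minimum spanning tree. For each $j$, apply it to $B'\cup E_j$ with the edges of $B'$ made cheapest. This takes $O(dn)$ expected time in all.

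We repeat the sampling algorithm until verification succeeds. By Lemma 8, the expected number of trials is constant. □

**Theorem 5.** For any matroid with real costs and feasible counts, an optimal base can be found with probability at least $1-1/n$, using $O(m+d^{O(1)})$ expected rank queries.

*Proof.* A greedy computation uses one query per element, and contraction uses none. Step 1 and the computations of $B(0)$ and $B$ therefore use $O(m)$ queries. The applications of Lemma 7 use $d^{24}\log^{O(1)}n=O(n+d^{25})$ queries.

To form $H$ and $C$, we test an element of color $j$ only for membership in the two greedy bases that belong to $j$. Each test uses two queries, for a total of $O(m)$. The reduced problem uses $O(n)$ expected queries by Corollary 1. Lemma 8 gives the probability of success. □

## 6. Applications

Suppose that a spanning tree must have prescribed degrees at vertices $v_1,\dots,v_d$, where $d\ge 2$. Give color $i$ to the edges whose only constrained endpoint is $v_i$. Give color $d+1$ to the edges with no constrained endpoint. Edges between constrained vertices are handled by enumeration, as in [FS].

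**Theorem 6.** A minimum spanning tree with prescribed degrees at $d$ vertices can be found in $O(m+(d+1)^{d-1}d^3\log^2d\cdot n)$ expected time. If these vertices are pairwise nonadjacent, $O(m+dn+d^{O(1)})$ expected time suffices.

*Proof.* In the nonadjacent case, the problem is a $(d+1)$-color problem, and Theorem 4 applies.

In general, keep only the minimum spanning forest of each color, and the cheapest edge between each pair of constrained vertices. This leaves $O(dn)$ edges and preserves an optimal tree.

There are at most $(d+1)^{d-1}$ forests on the constrained vertices. For each such forest, contract its edges, delete the other edges between constrained vertices, and subtract its degrees from the prescribed ones. Solve the resulting $(d+1)$-color problem by Corollary 1, and return the cheapest feasible result. □

For every fixed $d$, this gives linear expected time.
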